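\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,total={7in,10in}]{geometry}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\Large\bfseries Comparing paired event times\\ under unknown selection on the first event time}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\hrule
\vspace{0.5cm}
\noindent\textbf{Abstract:} Trials based on the progression-free survival ratio compare a patient's time to progression under a new treatment with that under the previous one. The earlier time is known at recruitment and may influence who is enrolled. We ask whether a treatment effect can then be distinguished from regression to the mean, using only the enrolled patients and without knowing the enrolment rule. We assume independent censoring, and that the two times would be exchangeable without an effect.

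In a shared proportional hazards model with non-degenerate frailty, positive enrolment probabilities and unlimited follow-up, the whole unselected distribution is identified, whatever the form of the effect. For an effect that multiplies time by a constant, we determine the set of values compatible with the data, under a positivity or analyticity condition. The outcome is a dichotomy for accelerated failure time models with any non-degenerate frailty and errors from the generalized $F$ family, which includes the Weibull, gamma, log-logistic and log-normal laws. With log-normal errors, every effect is compatible with the data. With any other errors in the family, the effect is identified, and a single estimator attains the rate $\sqrt n$ on a compact parameter interval. This holds with finite follow-up and for every enrolment rule that does not exclude short first times. The estimator and the accompanying tests count triples of patients whose event times form a cycle.
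\vspace{0.5cm}
\hrule

\section{Introduction}

Single-arm trials in precision oncology often let each patient serve as his or her own control. Following \citet{vonhoff}, the progression-free survival (PFS) time $T_2$ under the experimental treatment is divided by the time to progression $T_1$ under the preceding therapy. \citet{munko} showed that several common analyses of this ratio mishandle the censoring of $T_2$. Building on \citet{dobler}, they developed valid procedures for a relative treatment effect $\theta$, a truncated version of $P(T_2/T_1>\delta)$, and for contrasts of restricted mean survival times (RMSTs).

A special feature of their model is that $T_1$ is never censored, because the first phase is over when the patient is recruited. For the same reason, $T_1$ can influence recruitment. Early failure of standard therapy may prompt a referral for molecular profiling, while a long first phase leaves more time to arrange one. Either mechanism moves $\theta$ and the RMST contrasts away from their null values. The referral rule is rarely known, and patients who were not referred leave no record in the trial.

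This paper asks what can be learned if the probability of enrolment is an \emph{unknown function of $T_1$}. For a bivariate log-normal pair, the effect is lost: a change of the effect and a log-linear change of the enrolment rule have the same consequences for the data. We show that this case is exceptional among frailty models. In particular, the effect is identified in all simulation scenarios of \citet{munko} with dependent event times, under every positive enrolment rule. To our knowledge, identification under an unrestricted rule has not been established before for paired event times.

Section~\ref{sec:model} introduces the model and reviews related work. Section~\ref{sec:id} contains the identification results, Theorems~\ref{thm:ph}--\ref{thm:aft}. In Section~\ref{sec:inf}, Theorems~\ref{thm:test} and~\ref{thm:est} provide tests and a $\sqrt n$-consistent estimator for which neither the enrolment rule nor the censoring distribution has to be estimated. Section~\ref{sec:disc} discusses limitations. The proofs are collected in the appendix.

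\section{Model and Motivation}\label{sec:model}

Write $X=\log T_1$ and $Y=\log T_2$. By the \emph{population distribution} we mean the distribution of $(X,Y)$ that would be seen if all patients of the source population went on to the experimental treatment.

\begin{assumption}\label{a:model}\leavevmode
\begin{enumerate}
\item[(1)] In the population, $Y=g(Y^0)$, where $g$ is an increasing homeomorphism of $\R$ and $(X,Y^0)$ has a symmetric, positive, continuously differentiable density $k$ on $\R^2$.
\item[(2)] Given $(X,Y)$, a patient is enrolled with probability $w(X)$, where $w:\R\to[0,1]$ is measurable and $\E w(X)>0$.
\item[(3)] Among enrolled patients, the censoring time $C\in(0,\infty]$ is independent of $(T_1,T_2)$. We write $G(y)=P(C\ge e^y)$.
\end{enumerate}
\end{assumption}

The data are $n$ independent copies $O_1,\dots,O_n$ of $O=(T_1,\min\{T_2,C\},\Delta)$ for enrolled patients, where $\Delta=1\{T_2\le C\}$. A \emph{model} is a quadruple $(k,g,w,G)$ as in Assumption~\ref{a:model}, and all four components are unknown. The map $g$ is the effect, and the identity map corresponds to exchangeable event times. We speak of a \emph{constant effect} $\beta$ if $g(y)=y+\beta$. Then $e^\beta$ is the population median of the PFS ratio, and $P(T_2/T_1>\delta)>1/2$ holds in the population exactly if $\beta>\log\delta$.

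\begin{ex}\label{ex:clayton}
Let $P(T_1>s,T_2>t)=(1+s+t)^{-1}$, an exponential model with gamma frailty and no effect. Then $P(T_2/T_1>\delta)=1/(1+\delta)$. Suppose that the patients with $T_1\le1$, the faster half, are enrolled. Among them,
\[
P(T_2/T_1>\delta\mid T_1\le 1)=2\int_0^1\{1+(1+\delta)s\}^{-2}\dd s=\frac{2}{2+\delta}.
\]
The success rate rises from $1/2$ to $2/3$ for $\delta=1$, and from $0.43$ to $0.61$ for $\delta=1.3$. Any method that consistently estimates the success rate of the enrolled patients will eventually suggest a benefit.
\end{ex}

\paragraph{Methods for censored pairs.} The estimators of \citet{chen}, \citet{dobler} and \citet{munko} remove the bias caused by censoring. Their target is the distribution from which the pairs were drawn, which here is the selected one.

\paragraph{Corrections for regression to the mean.} \citet{james} treated truncated normal baselines. The work closest to our question is that of \citet{rz88,rz89,rz91}, who estimate treatment effects from before-and-after measurements with unrestricted patient-specific means. They assume a parametric error distribution and allocation by a known threshold. We assume neither to be known.

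\paragraph{Quasi-symmetry.} Without an effect, the enrolled pairs have a density proportional to $w(x)k(x,y)$. For contingency tables, this is the quasi-symmetry model of \citet{caussinus}. It is characterized by the cycle criterion of \citet{kolmogorov} for reversible Markov chains; see \citet{mccullagh}. It is also classical that the local dependence function $\partial_1\partial_2\log k$ is unaffected by marginal weights \citep{holland}. We use these facts. What has to be decided is whether a treatment effect can itself be absorbed into such weights.

\paragraph{Frailty models and Gaussian exceptions.} \citet{honore} identified the shared frailty model from the unselected distribution of two durations. Identification that fails under normality is known from errors-in-variables regression \citep{reiersol}. \citet{newman} studies when finitely many coordinates of an exchangeable sequence determine its mixing measure, including for exponential families. \citet{zheng} prove a Gaussian rigidity theorem of this kind with the uncertainty principle of \citet{hardy}. The continuous case of our Lemma~\ref{lem:rigid} is a variant of that idea.

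\section{Identification}\label{sec:id}

In this section, conditions beyond Assumption~\ref{a:model} are imposed only on the model that generates the data. Competing models need not have a frailty structure.

\subsection{Shared frailty with an arbitrary effect}

Consider the population distribution
\begin{equation}\label{eq:ph}
P(T_1>s,T_2>t)=\E\exp[-V\{\Lambda_1(s)+\Lambda_2(t)\}].
\end{equation}
Here $V>0$ is a frailty, $\Lambda_1,\Lambda_2$ are increasing homeomorphisms of $(0,\infty)$, and $\Lambda_1$ is twice continuously differentiable with $\Lambda_1'>0$. Assumption~\ref{a:model}(1) holds with $g(y)=\log\Lambda_2^{-1}(\Lambda_1(e^y))$.

\begin{theorem}\label{thm:ph}
Suppose that Assumption~\ref{a:model} and \eqref{eq:ph} hold, that $V$ is non-degenerate, and that $w$ and $G$ are positive on $\R$. Then every model that gives the same distribution of $O$ has the same $k$, $g$ and $G$, and its enrolment probability is almost everywhere a constant multiple of $w$.
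\end{theorem}

Hence the population values of $\theta$, for every $\delta$, and of both RMSTs are determined by the enrolled patients alone. No moment of $V$ is required. The theorem therefore covers the distribution of \citet{lu}, which \citet{munko} use in their simulations. It has Weibull baselines, possibly with unequal shapes, and $\E e^{-rV}=\exp(-r^\nu)$. Only the case of independence, $\nu=1$, is excluded.

\subsection{Constant effects}

For constant effects, we can treat general densities $k$ and also finite follow-up.

\begin{assumption}\label{a:pos}
The effect is constant, and at least one of the following holds:
\begin{enumerate}
\item[(1)] $w$ and $G$ are positive on $\R$;
\item[(2)] $k$ is real analytic and $w$ is positive on some half-line $(-\infty,x_0)$.
\end{enumerate}
\end{assumption}

Case (2) does not restrict the censoring distribution, and it includes Example~\ref{ex:clayton}. With $c_w=1/\E w(X)$, the uncensored pairs have the sub-density $f(x,y)=c_w\,w(x)k(x,y-\beta)G(y)$. For a candidate effect $b$, define
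\[
\Pi_b(x,y,z)=f(x,y+b)\,f(y,z+b)\,f(z,x+b).
\]
This product describes three patients whose log times, after subtraction of $b$ from the second one, form the cycle $x\to y\to z\to x$. Selection and censoring contribute the same factor to the reversed cycle:
\begin{equation}\label{eq:cycle}
\Pi_b(x,y,z)-\Pi_b(y,x,z)=W_b(x,y,z)\,D_{b-\beta}(x,y,z),
\end{equation}
where
\begin{align*}
W_b(x,y,z)&=c_w^3\,w(x)w(y)w(z)\,G(x+b)G(y+b)G(z+b),\\
D_a(x,y,z)&=k(x,y+a)k(y,z+a)k(z,x+a)-k(y,x+a)k(z,y+a)k(x,z+a).
\end{align*}
Since $D_0=0$, both orientations are equally likely at $b=\beta$.

We call a function of two variables \emph{additive} if it is the sum of a function of the first and a function of the second. Let
\[
\Gamma_a(x,y)=\log k(x+a,y)-\log k(x,y+a),\qquad \cN=\{a\in\R:\Gamma_a\text{ is additive}\}.
\]
We call $b$ \emph{compatible} with the data if the distribution of $O$ is a total variation limit of distributions generated by models with constant effect $b$. In particular, if $\beta$ is the only compatible value, then it is identified in the usual sense.

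\begin{theorem}\label{thm:set}
Under Assumptions~\ref{a:model} and~\ref{a:pos}, the set of compatible effects is $\beta+\cN$. The set $\cN$ is a closed subgroup of $\R$, so it is $\{0\}$, a lattice, or $\R$. It equals $\R$ if and only if
\begin{equation}\label{eq:hankel}
k(x,y)=A(x)A(y)\Psi(x+y)
\end{equation}
for some positive continuous functions $A$ and $\Psi$.
\end{theorem}

We now study $\cN$ in the accelerated failure time frailty model
\begin{equation}\label{eq:aft}
X=U+\varepsilon_1,\qquad Y=\beta+U+\varepsilon_2 .
\end{equation}
Here $U,\varepsilon_1,\varepsilon_2$ are independent. The errors have a common positive, continuously differentiable density $p$, with $p$ and $p'$ bounded. If $U$ is degenerate, then \eqref{eq:hankel} holds trivially, so some heterogeneity between patients is indispensable.

\begin{theorem}\label{thm:aft}
In model \eqref{eq:aft}, let $U$ be non-degenerate.
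\begin{enumerate}
\item[(a)] If $p$ is a normal density, then $\cN=\R$.
\item[(b)] Conversely, suppose that $p(x)\ge c\,e^{-x^2/c}$ for some $c>0$ and all $x$, and that $U$ is not concentrated on a translate of a lattice. If $\cN=\R$, then $p$ is a normal density.
\item[(c)] If $p(x)\ge c\,e^{-|x|/c}$ for some $c>0$ and all $x$, then $\cN=\{0\}$.
\item[(d)] If $p(x)\propto\exp(m\eta x-e^{\eta x})$ with $m>0$ and $\eta\ne0$, then $\cN=\{0\}$.
\end{enumerate}
\end{theorem}

Part (d) concerns generalized gamma times. Its case $m=1$, $\eta>0$ is the Weibull frailty model that \citet{texier} proposed for the PFS ratio.

\begin{remark}
For $N(0,\sigma^2)$ errors, the confounding is explicit. Replace $\beta$ by $\beta+a$ and $w(x)$ by a multiple of $w(x)e^{ax/\sigma^2}$. Tilt the distribution of $U$ by $e^{-au/\sigma^2}$ and then shift it by $-a$. The distribution of $O$ is unchanged, provided that the new enrolment function is bounded and the tilt is integrable.
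\end{remark}

\begin{ex}
The lattice case occurs. Let $p(x)\propto e^{-x^2/2}(2+\sin2\pi x)$, so that $e^{\varepsilon_1}$ has one of Stieltjes' distributions with the moments of the log-normal \citep[see][]{heyde}. Since $p(x+1)=e^{-x-1/2}p(x)$, we have $\Gamma_1(x,y)=y-x$ for every distribution of $U$. For non-lattice $U$, Theorem~\ref{thm:aft}(b) gives $\Z\subset\cN\ne\R$.
\end{ex}

\section{Statistical Inference}\label{sec:inf}

Let $k_1$ be the marginal density of $k$, and let $h=h_n>0$ be a bandwidth.

\begin{assumption}\label{a:smooth}
There is a constant $K$ with $k(x,y)+|\partial_2k(x,y)|\le Kk_1(x)$ for all $x,y$. Moreover, $nh^2\to0$ and $n^2h^3\to\infty$.
\end{assumption}

The first condition holds in model \eqref{eq:aft} for every distribution of $U$, and $h=n^{-3/5}$ satisfies the second. No smoothness of $w$ or $G$ is required.

\subsection{Cycle tests}

Fix $b=\log\delta$ and let
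\[
M_{ij}=\frac{\Delta_i}{2h}\,1\{|Y_i-b-X_j|\le h\}.
\]
Thus patient $i$ is linked to patient $j$ if $T_{2i}$ is observed and $T_{2i}/\delta$ is close to $T_{1j}$. A function on $\R^3$ is \emph{alternating} if it changes sign when two arguments are exchanged. For a bounded alternating weight $o$, put
\[
\widehat R_i=\frac1{(n-1)(n-2)}\sum_{j,l}o(X_i,X_j,X_l)M_{ij}M_{jl}M_{li},\qquad
\widehat\kappa(b)=\frac1n\sum_{i=1}^n\widehat R_i,\qquad
\widehat\sigma^2=\frac9n\sum_{i=1}^n\|\widehat R_i-\widehat\kappa(b)\|^2,
\]
where the first sum is over all $j,l$ such that $i,j,l$ are distinct. We use two weights. The first is
\[
o_0(x,y,z)=\sgn(y-x)+\sgn(z-y)+\sgn(x-z).
\]
In an exact cycle, either two or one of the three patients have a PFS ratio above $\delta$, and $o_0$ is $1$ or $-1$ accordingly. This weight yields a sign test for the PFS ratio within cycles.

The second weight is $o_*=(o_0,o_1,o_2,\dots)$, with values in $\ell^2$. Here $Q_1,Q_2,\dots$ are the open boxes in $\R^3$ with rational corners, and $o_j$, $j\ge1$, is the alternating function that equals $2^{-j}1_{Q_j}$ on $\{x<y<z\}$. Indicating the weight by a subscript, we define the tests
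\[
\varphi_0=1\{\sqrt n\,\widehat\kappa_0(b)>z_{1-\alpha}\widehat\sigma_0\},\qquad
\varphi_*=1\{\sqrt n\,\|\widehat\kappa_*(b)\|>z_{1-\alpha/2}\widehat\sigma_*\},
\]
where $z_{1-\alpha}$ is the standard normal $(1-\alpha)$-quantile.

\begin{theorem}\label{thm:test}
Under Assumptions~\ref{a:model}--\ref{a:smooth}, the following holds as $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\beta=b$, then $\sqrt n\,\widehat\kappa_0(b)/\widehat\sigma_0\xrightarrow{d}N(0,1)$, and $\limsup\E\varphi_*\le\alpha$ for $0<\alpha\le0.2$.
\item[(b)] If $b$ is not compatible with the data, then $\E\varphi_*\to1$.
\item[(c)] Suppose that \eqref{eq:ph} holds with $\Lambda_1(t)=t^\eta$ and $\Lambda_2(t)=(e^{-\beta}t)^\eta$, and that $V$ is gamma distributed or positive stable with index $\nu\in(0,1)$. Then $\E\varphi_0$ tends to $0$, $\alpha$ or $1$ according to whether $\beta<b$, $\beta=b$ or $\beta>b$.
\end{enumerate}
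\end{theorem}

Inverting $\varphi_*$ gives an asymptotic confidence set for $\beta$ which remains valid when $\beta$ is not identified. Part (c) gives a consistent one-sided test for the two most common frailty distributions. In Example~\ref{ex:clayton} with $\delta=1$, its rejection probability tends to $\alpha$.

\subsection{Estimation}

Let $B$ be a compact interval, and let $\widehat\beta$ be the smallest minimizer of $\|\widehat\kappa_*(b)\|$ over $b\in B\cap n^{-1/2}\Z$.

\begin{theorem}\label{thm:est}
Suppose that Assumptions~\ref{a:model}--\ref{a:smooth} hold, that $\beta$ is an interior point of $B$, and that $B$ contains no other compatible effect. Then $\sqrt n(\widehat\beta-\beta)=O_P(1)$.
\end{theorem}

No rank condition appears in this theorem. Under its assumptions, uniqueness of the compatible effect already implies the parametric rate.

The generalized $F$ family of \citet{prentice} consists of the scaled powers of $F$-distributed variables, together with their generalized gamma and log-normal limits.

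\begin{corollary}\label{cor}
Suppose that Assumption~\ref{a:model} and \eqref{eq:aft} hold, with $U$ non-degenerate and $e^{\varepsilon_1}$ in the generalized $F$ family. Let $w$ be positive on some half-line $(-\infty,x_0)$, and let $G$ be arbitrary. If $e^{\varepsilon_1}$ is log-normal, then every real number is a compatible effect. Otherwise, $\beta$ is the only compatible effect, and $\sqrt n(\widehat\beta-\beta)=O_P(1)$ whenever $\beta$ is an interior point of $B$ and $h$ is as in Assumption~\ref{a:smooth}.
\end{corollary}

\begin{remark}\label{rem:cost}
Protection against selection has a price. Take the population of Example~\ref{ex:clayton} without selection or censoring, and let $F$ be the logistic distribution function. The densities proportional to
\[
k(x+\beta/2,\,y-\beta/2)\exp[t\{F(x)-F(y-\beta)\}]
\]
form a submodel with effect $\beta$ and $w\propto e^{2tF}$. At the origin, its scores are $S_\beta=\frac32(e^Y-e^X)/(1+e^X+e^Y)$ and $S_t=F(X)-F(Y)$. The vector $(1,e^X,e^Y)/(1+e^X+e^Y)$ is uniform on the simplex, so $\E S_\beta^2=3/8$. Integration by parts gives $\E S_\beta S_t=-1/6$. Spearman's correlation is $4\pi^2-39$, so $\E S_t^2=(40-4\pi^2)/6$. The information about $\beta$ is therefore at most
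\[
\frac38-\frac{1}{6(40-4\pi^2)}<0.056 .
\]
This is less than one sixth of the information $3/8$ that is available if selection is known to be absent.
\end{remark}

\section{Discussion}\label{sec:disc}

Selection on the first event time changes both marginal distributions, and with them the usual effect measures. It leaves the local dependence between the two times intact. In the frailty models of Theorems~\ref{thm:ph} and~\ref{thm:aft}(c) and (d), this is enough to recover the effect. The impossibility suggested by normal theory does not carry over to these survival models.

Some mathematical questions remain. We do not know whether the tail bound in Theorem~\ref{thm:aft}(b) can be dropped. Theorem~\ref{thm:ph} requires unlimited follow-up, and we have not constructed an estimator for a non-constant effect. The limits in Section~\ref{sec:inf} hold for each fixed model, and we do not claim that the weights are efficient.

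There are also practical limitations. We have not studied small samples, and Remark~\ref{rem:cost} suggests that the cycle tests are better suited to large registries than to small trials. As in every analysis of PFS ratios, the effect includes any systematic change between treatment lines that would have occurred anyway. Finally, the cancellation in \eqref{eq:cycle} uses that censoring does not depend on $T_1$.

\begin{thebibliography}{99}\small
\bibitem[Berg et al.(1984)]{bcr} C. Berg, J. P. R. Christensen and P. Ressel. \emph{Harmonic Analysis on Semigroups}. Springer, 1984.
\bibitem[Boas(1954)]{boas} R. P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem[Caussinus(1965)]{caussinus} H. Caussinus. Contribution \`a l'analyse statistique des tableaux de corr\'elation. \emph{Ann. Fac. Sci. Univ. Toulouse}, 29, 1965.
\bibitem[Chen et al.(2023)]{chen} L. Chen, M. Burkard, J. Wu, J. M. Kolesar and C. Wang. Estimating the distribution of ratio of paired event times in phase II oncology trials. \emph{Stat. Med.}, 42, 2023.
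\bibitem[Dobler and M\"ollenhoff(2024)]{dobler} D. Dobler and K. M\"ollenhoff. A nonparametric relative treatment effect for direct comparisons of censored paired survival outcomes. \emph{Stat. Med.}, 43, 2024.
\bibitem[Hardy(1933)]{hardy} G. H. Hardy. A theorem concerning Fourier transforms. \emph{J. London Math. Soc.}, 8, 1933.
\bibitem[Heyde(1963)]{heyde} C. C. Heyde. On a property of the lognormal distribution. \emph{J. R. Stat. Soc. B}, 25, 1963.
\bibitem[Hoeffding(1948)]{hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19, 1948.
\bibitem[Holland and Wang(1987)]{holland} P. W. Holland and Y. J. Wang. Dependence function for continuous bivariate densities. \emph{Comm. Statist. Theory Methods}, 16, 1987.
\bibitem[Honor\'e(1993)]{honore} B. E. Honor\'e. Identification results for duration models with multiple spells. \emph{Rev. Econ. Stud.}, 60, 1993.
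\bibitem[James(1973)]{james} K. E. James. Regression toward the mean in uncontrolled clinical studies. \emph{Biometrics}, 29, 1973.
\bibitem[Kolmogorov(1936)]{kolmogorov} A. N. Kolmogorov. Zur Theorie der Markoffschen Ketten. \emph{Math. Ann.}, 112, 1936.
\bibitem[Lu and Bhattacharyya(1990)]{lu} J.-C. Lu and G. K. Bhattacharyya. Some new constructions of bivariate Weibull models. \emph{Ann. Inst. Statist. Math.}, 42, 1990.
\bibitem[McCullagh(1982)]{mccullagh} P. McCullagh. Some applications of quasisymmetry. \emph{Biometrika}, 69, 1982.
\bibitem[Munko et al.(2025)]{munko} M. Munko, S. Mack, M. Ditzhaus, S. Fr\"ohling, D. Dobler and D. Edelmann. Effect measures for comparing paired event times. arXiv:2512.18860, 2025.
\bibitem[Newman(2026)]{newman} M. Newman. On rigidity of infinite exchangeable sequences. arXiv:2610.18992, 2026.
\bibitem[Powell et al.(1989)]{pss} J. L. Powell, J. H. Stock and T. M. Stoker. Semiparametric estimation of index coefficients. \emph{Econometrica}, 57, 1989.
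\bibitem[Prentice(1975)]{prentice} R. L. Prentice. Discrimination among some parametric models. \emph{Biometrika}, 62, 1975.
\bibitem[Reiers{\o}l(1950)]{reiersol} O. Reiers{\o}l. Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica}, 18, 1950.
\bibitem[Robbins and Zhang(1988)]{rz88} H. Robbins and C.-H. Zhang. Estimating a treatment effect under biased sampling. \emph{Proc. Natl. Acad. Sci. USA}, 85, 1988.
\bibitem[Robbins and Zhang(1989)]{rz89} H. Robbins and C.-H. Zhang. Estimating the superiority of a drug to a placebo when all and only those patients at risk are treated with the drug. \emph{Proc. Natl. Acad. Sci. USA}, 86, 1989.
\bibitem[Robbins and Zhang(1991)]{rz91} H. Robbins and C.-H. Zhang. Estimating a multiplicative treatment effect under biased allocation. \emph{Biometrika}, 78, 1991.
\bibitem[Sz\'ekely and Bakirov(2003)]{szekely} G. J. Sz\'ekely and N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields}, 126, 2003.
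\bibitem[Texier et al.(2018)]{texier} M. Texier et al. Evaluation of treatment effect with paired failure times in a single-arm phase II trial in oncology. \emph{Comput. Math. Methods Med.}, Article 1672176, 2018.
\bibitem[Von Hoff(1998)]{vonhoff} D. D. Von Hoff. There are no bad anticancer agents, only bad clinical trial designs. \emph{Clin. Cancer Res.}, 4, 1998.
\bibitem[Widder(1934)]{widder} D. V. Widder. Necessary and sufficient conditions for the representation of a function by a doubly infinite Laplace integral. \emph{Bull. Amer. Math. Soc.}, 40, 1934.
\bibitem[Zheng and Zhou(2026)]{zheng} Y. Zheng and Q. Zhou. Gaussian rigidity for infinite exchangeable sequences. arXiv:2606.25976, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

Throughout, $K$ is a finite constant whose value may change. A function $u$ is additive if and only if all its double differences $u(x',y')-u(x,y')-u(x',y)+u(x,y)$ vanish.

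\subsection{Proof of Theorem~\ref{thm:ph}}

\begin{lem}\label{lem:laplace}
Let $\varrho$ be a measure on $(0,\infty)$ with at least two support points, such that $L(r)=\log\int e^{-rv}\varrho(\mathrm dv)$ is finite for $r>0$. Let $\xi$ be an increasing homeomorphism of $(0,\infty)$. If $L(\xi(s)+t)-L(s+\xi(t))$ is additive, then $\xi$ is the identity.
\end{lem}

\begin{proof}
The function $L$ is smooth with $L'<0$ and $L''>0$. Hence $m(s)=L'(\infty)-L'(s)$ is finite, positive and strictly decreasing, with limit zero. For $s<s'$, let
\[
\Phi(s,s',t)=L(s'+t)-L(s+t)-L(s')+L(s).
\]
Take the double difference at $(s,s')$ and $(t_0,t)$, and let $t_0\downarrow0$. This gives
\[
\Phi(\xi(s),\xi(s'),t)=\Phi(s,s',\xi(t)).
\]
As $t\downarrow0$, we have $\Phi(s,s',t)/t\to m(s)-m(s')>0$. Therefore $\xi(t)/t$ has a limit $c\in(0,\infty)$, and
\[
m(\xi(s))-m(\xi(s'))=c\,\{m(s)-m(s')\}.
\]
Letting $s'\to\infty$ yields $m(\xi(s))=c\,m(s)$ for all $s$. If $c>1$, monotonicity of $m$ gives $\xi(s)<s$ for all $s$, which contradicts $\xi(t)/t\to c$. The case $c<1$ is excluded in the same way. So $c=1$ and $\xi(s)=s$.
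\end{proof}

Let $(\widetilde k,\widetilde g,\widetilde w,\widetilde G)$ give the same distribution of $O$. The at-risk probability $\rho(y)=P(\min\{T_2,C\}\ge e^y)$ is positive for all $y$. In both models, the survival function $S$ of $Y$ among the enrolled patients is continuous and satisfies
\[
-\log S(y)=\int_{-\infty}^y\frac{P(Y\in\mathrm du,\Delta=1)}{\rho(u)} .
\]
Thus $\widetilde G=\rho/S=G$. Dividing the distribution of the uncensored pairs by $G$ shows that the two models give the same distribution of $(X,Y)$ among the enrolled patients.

Let $\zeta=g^{-1}\circ\widetilde g$. We compute the distribution of $(X,\widetilde g^{-1}(Y))$ in both models and disintegrate. For almost every $x$, this gives the equality of measures
\begin{equation}\label{eq:measures}
c_{\widetilde w}\,\widetilde w(x)\,\widetilde k(x,y)\dd y=c_w\,w(x)\,k(x,\zeta(y))\dd\zeta(y).
\end{equation}
For these $x$, we have $\widetilde w(x)>0$, and $\mathrm d\zeta$ has the continuous density
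\[
y\mapsto\frac{c_{\widetilde w}\,\widetilde w(x)\,\widetilde k(x,y)}{c_w\,w(x)\,k(x,\zeta(y))},
\]
which cannot depend on $x$. So the double differences of $\log k(x,\zeta(y))-\log\widetilde k(x,y)$ vanish for a dense set of first arguments, and by continuity everywhere. As $k$ and $\widetilde k$ are symmetric, $\log k(\zeta(x),y)-\log k(x,\zeta(y))$ is additive.

With $\Lambda(x)=\Lambda_1(e^x)$, model \eqref{eq:ph} has
\begin{equation}\label{eq:phdens}
k(x,y)=\Lambda'(x)\Lambda'(y)\exp L(\Lambda(x)+\Lambda(y)),\qquad L(r)=\log\E(V^2e^{-rV}).
\end{equation}
Lemma~\ref{lem:laplace}, applied to $\xi=\Lambda\circ\zeta\circ\Lambda^{-1}$, shows that $\widetilde g=g$. By \eqref{eq:measures} and continuity, the symmetric function $\widetilde k/k$ does not depend on its second argument. It is therefore constant, so $\widetilde k=k$ and $c_{\widetilde w}\widetilde w=c_ww$ almost everywhere. \hfill\qed

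\subsection{Proof of Theorem~\ref{thm:set}}\label{ss:set}

\emph{Step 1: the set $\cN$.} Since $k$ is symmetric, $\Gamma_a$ is antisymmetric, and $D_a\equiv0$ is equivalent to
\begin{equation}\label{eq:cocycle}
\Gamma_a(x,y)+\Gamma_a(y,z)+\Gamma_a(z,x)=0\quad\text{for all }x,y,z.
\end{equation}
An antisymmetric additive function has the form $u(x)-u(y)$ and satisfies \eqref{eq:cocycle}. Conversely, \eqref{eq:cocycle} gives $\Gamma_a(x,y)=\Gamma_a(x,0)-\Gamma_a(y,0)$. Hence $a\in\cN$ if and only if $D_a\equiv0$. In that case, $A_a=\exp\Gamma_a(\cdot,0)$ satisfies
\begin{equation}\label{eq:shift}
k(x+a,y)/A_a(x)=k(x,y+a)/A_a(y).
\end{equation}
As $D_a$ is continuous in $a$, the set $\cN$ is closed. Also, $a\in\cN$ means that the translation $(x,y)\mapsto(x+a,y-a)$ changes $\log k$ by an additive function. Such translations form a group.

\emph{Step 2: the case $\cN=\R$.} Clearly, \eqref{eq:hankel} implies $\cN=\R$, which implies that $\dot D=\partial_aD_a|_{a=0}$ vanishes identically. With $\dot\Gamma=(\partial_1-\partial_2)\log k$, we have
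\[
\dot D(x,y,z)=-k(x,y)k(y,z)k(z,x)\{\dot\Gamma(x,y)+\dot\Gamma(y,z)+\dot\Gamma(z,x)\}.
\]
If $\dot D\equiv0$, then $\dot\Gamma(x,y)=\dot\Gamma(x,0)-\dot\Gamma(y,0)$. Let $\log A$ be a primitive of $\dot\Gamma(\cdot,0)$. Then $\partial_1-\partial_2$ annihilates $\log[k(x,y)/\{A(x)A(y)\}]$, which gives \eqref{eq:hankel}. So \eqref{eq:hankel}, $\cN=\R$ and $\dot D\equiv0$ are equivalent.

\emph{Step 3: compatible effects lie in $\beta+\cN$.} Let $b$ be compatible. The sub-densities of the uncensored pairs in the approximating models converge to $f$ in $L^1$, and almost everywhere along a subsequence. In each of these models, the left side of \eqref{eq:cycle} vanishes. Hence $W_bD_{b-\beta}=0$ almost everywhere. Under Assumption~\ref{a:pos}(1), $W_b$ is positive and $D_{b-\beta}$ is continuous. Under Assumption~\ref{a:pos}(2), $W_b$ is positive on an open orthant, because $G(-\infty)=1$, and $D_{b-\beta}$ is analytic. In both cases $D_{b-\beta}\equiv0$.

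\emph{Step 4: all of $\beta+\cN$ is compatible.} Let $a\in\cN$, $b=\beta+a$, and $\chi_m=m/(m+A_a+1/A_a)$ for $m\ge1$. Define
\[
k^{(m)}(x,y)\propto\chi_m(x)\chi_m(y)A_a(x)k(x,y+a),\qquad w^{(m)}=\frac{w\chi_m}{mA_a}.
\]
The first function is positive and continuously differentiable. It is symmetric by \eqref{eq:shift}, and integrable because $\chi_m\le1$ and $\chi_mA_a\le m$. Moreover, $0\le w^{(m)}\le1$. In the model with components $k^{(m)}$, $w^{(m)}$, $G$ and constant effect $b$, the enrolled pairs have a density proportional to
\[
\chi_m(x)^2\chi_m(y-b)\,w(x)k(x,y-\beta).
\]
Since $\chi_m\uparrow1$, this density converges in $L^1$ to the true one. Applying the same censoring to both does not increase their total variation distance. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:aft}}

Parts (b) and (c) rest on the following lemma. The non-negativity of the functions $v_t$ is essential.

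\begin{lem}\label{lem:rigid}
Let $\mu$ be a probability measure and let $\T$ be $\R$ or $\Z$. Suppose that non-negative functions $v_t\in L^2(\mu)$, $t\in\T$, satisfy $\int v_sv_t\dd\mu=\psi(s+t)$ for a positive continuous function $\psi$ on $\T$. Suppose also that, for all $t\in\T$,
\[
\psi(2t)\psi(-2t)\le
\begin{cases}Ke^{Kt^2}&\text{if }\T=\R,\\ Ke^{K|t|}&\text{if }\T=\Z.\end{cases}
\]
Then $v_{2t}v_{-2t}=v_0^2$ holds $\mu$-almost everywhere, for each $t\in\T$.
\end{lem}

\begin{proof}
The kernel $\psi(s+t)$ is positive semidefinite. For $\T=\R$, this implies that $\psi$ is the two-sided Laplace transform of a positive measure \citep{widder}. For $\T=\Z$, it implies that $\psi$ is the two-sided moment sequence of a positive measure on $\R\setminus\{0\}$ \citep[Chapter 6, \S4]{bcr}. Now replace $v_t$ by $v_{2t}$ and $\psi(t)$ by $\psi(2t)$. The hypotheses are preserved, the claim becomes $v_tv_{-t}=v_0^2$, and in both cases
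\[
\psi(t)=\int e^{t\lambda}\varrho(\mathrm d\lambda),\qquad t\in\T,
\]
for a positive measure $\varrho$ on $\R$. This formula extends $\psi$ to a finite function on $\R$. The function $\psi(2t)\psi(-2t)$ is even and log-convex, hence non-decreasing in $|t|$. So its growth bound extends to all real $t$.

For $z\in\mathbb C$, let $e_z(\lambda)=e^{z\lambda}$. The map $z\mapsto e_z$ is entire with values in the complex space $L^2(\varrho)$, and $\|e_z\|^2=\psi(2\operatorname{Re}z)$. The assignment $e_t\mapsto v_t$, $t\in\T$, preserves inner products. It extends to a linear isometry on the closed span of these $e_t$. Extending it by zero on the orthogonal complement gives a contraction $J:L^2(\varrho)\to L^2(\mu)$. For a measurable set $E$, define
\[
F(z)=\int_E(Je_z)(Je_{-z})\dd\mu .
\]
This function is entire. The Cauchy--Schwarz inequality and the non-negativity of the $v_t$ give
\[
|F(x+iy)|\le\{\psi(2x)\psi(-2x)\}^{1/2},\qquad 0\le F(t)\le\psi(0)\quad(t\in\T).
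\]

If $\T=\Z$, we use Cartwright's theorem \citep[Theorem 10.2.1]{boas}. It implies that an entire function with $|F(x+iy)|\le Ke^{K|x|+\tau|y|}$ for some $\tau<\pi$ is bounded on $\R$ if it is bounded on $\Z$. Here $\tau=0$. In both cases, we therefore have $|F|\le K$ on $\R$ and $|F(x+iy)|\le Ke^{Kx^2}$ on $\mathbb C$.

We finish with the Phragm\'en--Lindel\"of argument that underlies Hardy's theorem. For $\epsilon>0$, the function $F(z)e^{i\epsilon z^2}$ has modulus $|F(x+iy)|e^{-2\epsilon xy}$. In the first quadrant, it is bounded by $K$ on the real axis and on the sector $y\ge Kx/(2\epsilon)$. The remaining sector has an angle smaller than $\pi/2$, and the function has order at most two. Thus it is bounded by $K$ there as well. Letting $\epsilon\downarrow0$ gives $|F|\le K$ in the first quadrant. The same argument applies to $F(-z)$ and $\overline{F(\pm\bar z)}$, so $F$ is bounded and hence constant. Therefore $\int_Ev_tv_{-t}\dd\mu=\int_Ev_0^2\dd\mu$ for every $E$.
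\end{proof}

Let $\mu$ be the distribution of $U$ and let $\ell=\log p$. Then $k(x,y)=\int p(x-u)p(y-u)\mu(\mathrm du)$.

\emph{Part (a).} Expanding the squares in the normal density gives \eqref{eq:hankel}.

\emph{Part (d).} Up to an additive function, $\log k(x,y)$ equals $L(e^{\eta x}+e^{\eta y})$, where $L(r)=\log\E(V^{2m}e^{-rV})$ and $V=e^{-\eta U}$. If $a\in\cN$, Lemma~\ref{lem:laplace} applies with $\xi(s)=e^{\eta a}s$ and gives $a=0$.

\emph{A growth bound.} In parts (b) and (c), we use functions of the form $v_t(u)=p(x_t-u)/c_t$, where $x_t=x+ta$ and $c_t>0$. If $\int v_sv_t\dd\mu=\psi(s+t)$, then the constants $c_t$ cancel in
\begin{equation}\label{eq:growth}
\frac{\psi(2t)\psi(-2t)}{\psi(0)^2}=\frac{k(x_t,x_t)\,k(x_{-t},x_{-t})}{k(x_t,x_{-t})^2}.
\end{equation}
The numerator on the right is at most $\|p\|_\infty^4$. In the denominator, restrict the integral defining $k$ to a bounded interval of positive $\mu$-measure and insert the lower bound for $p$. For fixed $x$ and $a$, this bounds \eqref{eq:growth} by $Ke^{Kt^2}$ in part (b) and by $Ke^{K|t|}$ in part (c).

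\emph{Part (b).} By Step 2 of Section~\ref{ss:set}, \eqref{eq:hankel} holds. Fix $x$ and put $v_t(u)=p(x+t-u)/A(x+t)$ for $t\in\R$. Then $\int v_sv_t\dd\mu=\Psi(2x+s+t)$. By Lemma~\ref{lem:rigid} and continuity, $v_tv_{-t}=v_0^2$ on the support of $\mu$ for every $t$. Let
\[
d_t(x)=\ell(x+t)+\ell(x-t)-2\ell(x).
\]
We have shown, for every $x$, that $d_t(x-u)$ takes the same value at all support points $u$. So every difference of two support points is a period of $d_t$. These differences generate a dense subgroup of $\R$, and hence the continuous function $d_t$ is constant. Differentiation gives $\ell'(x+t)+\ell'(x-t)=2\ell'(x)$ for all $x,t$. The continuous function $\ell'$ is thus affine, and the density $p$ is normal.

\emph{Part (c).} Suppose that $\cN$ contains some $a>0$. Fix $x$ and define $c_j$, $j\in\Z$, by $c_0=1$ and $c_{j+1}=c_jA_a(x+ja)$. Put $v_j(u)=p(x+ja-u)/c_j$. By \eqref{eq:shift},
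\[
\int v_{i+1}v_j\dd\mu=\int v_iv_{j+1}\dd\mu ,
\]
so $\int v_iv_j\dd\mu$ depends only on $i+j$. Lemma~\ref{lem:rigid} gives $v_2v_{-2}=v_0^2$ on the support of $\mu$. As in part (b), it follows that $d_{2a}$ has a period $\omega>0$, because $\mu$ is non-degenerate.

Consequently, the sequence $I_j=\int_0^\omega\ell(2aj+s)\dd s$, $j\in\Z$, has constant second differences. It is a polynomial in $j$ of degree at most two. The bounds on $p$ give $-K(1+|j|)\le I_j\le K$, so it is constant. By Jensen's inequality,
\[
\int_{2aj}^{2aj+\omega}p(s)\dd s\ge\omega\,e^{I_0/\omega}>0\quad\text{for all }j,
\]
which contradicts the integrability of $p$. As $\cN$ is a group, $\cN=\{0\}$. \hfill\qed

\subsection{Proof of Theorem~\ref{thm:test}}

For $o\in\{o_0,o_*\}$, let $\kappa(b)=\int_{\R^3}o\,\Pi_b$. Since $o$ is alternating and $\Pi_b$ is invariant under cyclic permutations, \eqref{eq:cycle} gives
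\begin{equation}\label{eq:kappa}
\kappa(b)=3\int_{x<y<z}o\,W_b\,D_{b-\beta}.
\end{equation}
The next lemma uses the projection method for $U$-statistics with a shrinking bandwidth \citep{hoeffding,pss}.

\begin{lem}\label{lem:ustat}
Let the effect be constant, let $o\in\{o_0,o_*\}$, and let Assumptions~\ref{a:model} and~\ref{a:smooth} hold. Then
\[
\sup_{b\in\R}\E\|\widehat\kappa(b)-\kappa(b)\|^2=O(1/n).
\]
For fixed $b$, let $R_i=\Delta_i\,\phi(X_i,Y_i-b)$ with $\phi(x,y)=\int o(x,y,z)f(y,z+b)f(z,x+b)\dd z$. Then $R_i$ is bounded, $\E R_i=\kappa(b)$, and
\[
\sqrt n\{\widehat\kappa(b)-\kappa(b)\}=\frac3{\sqrt n}\sum_{i=1}^n\{R_i-\kappa(b)\}+o_P(1),\qquad
\widehat\sigma^2\xrightarrow{P}9\,\E\|R_1-\kappa(b)\|^2 .
\]
\end{lem}

\begin{proof}
Integrating the bound in Assumption~\ref{a:smooth} over $x$ shows that $k_1$ is bounded. So the density $f_X=c_wwk_1$ of $X_1$ is bounded. The function $q(x,y)=k(x,y)/k_1(x)$ is bounded and uniformly Lipschitz in $y$. Put
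\[
r(x,y)=q(x,y+b-\beta)\,G(y+b),\qquad r_h(x,y)=\frac1{2h}\int_{y-h}^{y+h}r(x,s)\dd s .
\]
Then $f(x,y+b)=f_X(x)r(x,y)$. All constants below are independent of $b$ and $n$.

\emph{Bias.} Let $H=o(X_1,X_2,X_3)M_{12}M_{23}M_{31}$. Given $X_1,X_2,X_3$, the three factors $M_{ij}$ are independent with means $r_h(X_i,X_j)\le K$. Since $G$ is monotone,
\[
|r_h(x,y)-r(x,y)|\le K\epsilon_h(y),\qquad \epsilon_h(y)=h+G(y+b-h)-G(y+b+h).
\]
By Fubini's theorem, $\int f_X\epsilon_h\le h+2h\|f_X\|_\infty$. Replacing the three factors $r_h$ by $r$ one at a time gives $\|\E H-\kappa(b)\|\le Kh=o(n^{-1/2})$.

\emph{Variance.} For $i\ne j$, we have $\E(M_{ij}\mid O_i)\le\|f_X\|_\infty$ and $M_{ij}^2=M_{ij}/(2h)$. It follows that
\[
\E(\|H\|\mid O_1,O_2)\le KM_{12}\,\E\{M_{23}\,r_h(X_3,X_1)\mid O_1,O_2\}\le KM_{12}.
\]
Hence $R_h(O_1)=\E(H\mid O_1)$ is bounded uniformly in $h$, and
\[
\E\|\E(H\mid O_1,O_2)\|^2\le K/h,\qquad \E\|H\|^2\le K/h^3 .
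\]
The kernel $H$ is invariant under cyclic permutations. Its symmetrization thus has the same first projection and obeys the same two moment bounds. Hoeffding's decomposition, applied to each coordinate, yields
\[
\E\Big\|\widehat\kappa(b)-\E H-\frac3n\sum_{i=1}^n\{R_h(O_i)-\E H\}\Big\|^2\le\frac K{n^2h}+\frac K{n^3h^3}=o(1/n).
\]
Together with the bias bound, this proves the first claim.

\emph{Limit of the projection.} We have
\[
R_h(O_1)=\frac{\Delta_1}{2h}\int_{Y_1-b-h}^{Y_1-b+h}\phi_h(X_1,y)\dd y,\qquad
\phi_h(x,y)=f_X(y)\int o(x,y,z)\,r_h(y,z)\,r_h(z,x)\,f_X(z)\dd z .
\]
Replacing $r_h$ by $r$ turns $\phi_h$ into the bounded function $\phi$. Moreover, $\sup_y\|\phi_h(x,y)-\phi(x,y)\|\le K\epsilon_h(x)$, which tends to zero for all but countably many $x$. The uncensored pairs have a density. So Lebesgue's differentiation theorem, applied to $\phi(x,\cdot)$ for each $x$, shows that every coordinate of $R_h(O_1)$ converges almost surely to that of $R_1$. The $j$th coordinates are bounded by $K2^{-j}$, and therefore $\E\|R_h(O_1)-R_1\|^2\to0$. This gives $\E R_1=\kappa(b)$ and the expansion.

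\emph{Variance estimator.} Given $O_i$, the statistic $\widehat R_i$ is a $U$-statistic of order two with mean $R_h(O_i)$. The moment bounds above give
\[
\E\|\widehat R_i-R_h(O_i)\|^2\le\frac K{nh}+\frac K{n^2h^3}\to0 .
\]
Thus $n^{-1}\sum_i\|\widehat R_i-R_i\|^2\xrightarrow{P}0$, and the law of large numbers completes the proof.
\end{proof}

\emph{Part (a).} If $b=\beta$, then $\Pi_b$ is symmetric and $\kappa(b)=0$. Among the three orderings of $x,y,z$ with $x<y$, the weight $o_0$ equals $1$ on two and $-1$ on one. For this weight, therefore,
\[
\E[R_1\,1\{X_1<Y_1-b\}]=\int_{x<y}o_0\,\Pi_b=\frac16\int_{\R^3}\Pi_b>0,
\]
where positivity follows from Assumption~\ref{a:pos}. Hence $\E\|R_1\|^2>0$ for both weights. The first assertion follows from Lemma~\ref{lem:ustat} and the central limit theorem.

For $o_*$, the central limit theorem in $\ell^2$ shows that $n\|\widehat\kappa_*(b)\|^2/\widehat\sigma_*^2$ converges in distribution to $Q=\sum_j\lambda_jZ_j^2$. Here the $Z_j$ are independent standard normal variables, $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. Every such form satisfies $P(Q\ge z_{1-\alpha/2}^2)\le\alpha$ for $0<\alpha\le0.215$ \citep{szekely}.

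\emph{Part (b).} An integrable function whose integrals over all rational boxes vanish is zero almost everywhere. The function $W_bD_{b-\beta}$ is integrable and alternating. By \eqref{eq:kappa}, $\kappa_*(b)=0$ therefore implies that it vanishes almost everywhere on $\R^3$. As in Step 3 of Section~\ref{ss:set}, this gives $b\in\beta+\cN$. So $\kappa_*(b)\ne0$ if $b$ is not compatible, and the claim follows from Lemma~\ref{lem:ustat}.

\emph{Part (c).} By \eqref{eq:kappa}, Lemma~\ref{lem:ustat} and part (a), it suffices to show that $D_a(x,y,z)$ has the sign of $-a$ whenever $x<y<z$. Let $\gamma=\partial_1\partial_2\log k$. Direct integration shows that
\[
\log\frac{k(x,y+a)k(y,z+a)k(z,x+a)}{k(y,x+a)k(z,y+a)k(x,z+a)}
=\int_x^y\!\int_y^z\{\gamma(s,t+a)-\gamma(t,s+a)\}\dd t\dd s .
\]
By \eqref{eq:phdens}, the integrand is
\[
\eta^2e^{\eta(s+t+a)}\big\{L''(e^{\eta s}+e^{\eta(t+a)})-L''(e^{\eta t}+e^{\eta(s+a)})\big\}.
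\]
The two arguments of $L''$ differ by $(e^{\eta t}-e^{\eta s})(e^{\eta a}-1)$, which has the sign of $a$ because $s<t$. It remains to verify that $L'''<0$, and for this we may rescale $V$.

For a gamma frailty with shape $m$, we have $L(r)=\text{const}-(m+2)\log(1+r)$, so $L'''<0$. For a positive stable frailty, $e^{L(r)}=\nu r^{\nu-2}(\nu r^\nu+1-\nu)\exp(-r^\nu)$. With $\omega=\nu r^\nu/(\nu r^\nu+1-\nu)\in(0,1)$, we obtain
\[
r^3L'''(r)=-\nu(1-\nu)(2-\nu)r^\nu+2(\nu-2)+2\nu\omega+\nu^2\omega(1-\omega)\{\nu(1-2\omega)-3\}<4\nu-4<0 .
\]
\hfill\qed

\subsection{Proof of Theorem~\ref{thm:est}}

We omit the subscript $*$. In the notation of the proof of Lemma~\ref{lem:ustat},
\[
W_bD_{b-\beta}=f_X(x)f_X(y)f_X(z)\,G(x+b)G(y+b)G(z+b)\,\bar D_{b-\beta},
\]
where $\bar D_a$ is defined like $D_a$, with $q$ in place of $k$. The function $\bar D_a$ is bounded, has a bounded derivative in $a$, and vanishes at $a=0$. The function $G$ is continuous almost everywhere. By dominated convergence in \eqref{eq:kappa}, $\kappa$ is continuous and
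\[
\lim_{b\to\beta}\frac{\kappa(b)}{b-\beta}=\dot\kappa:=3\int_{x<y<z}o_*W_\beta\dot D .
\]
If $\dot\kappa=0$, the argument for Theorem~\ref{thm:test}(b) gives $\dot D\equiv0$. Step 2 of Section~\ref{ss:set} then gives $\cN=\R$, contrary to the assumption on $B$. Thus $\dot\kappa\ne0$. The argument for Theorem~\ref{thm:test}(b) also shows that $\beta$ is the only zero of $\kappa$ in $B$. By compactness, there is a $c>0$ with
\[
c\,|b-\beta|\le\|\kappa(b)\|\le K|b-\beta|,\qquad b\in B .
\]

Let $b_n$ be a grid point nearest to $\beta$. For large $n$, the upper bound and Lemma~\ref{lem:ustat} give $\E\|\widehat\kappa(b_n)\|^2\le K/n$. Let $t\ge2$ and suppose that $\sqrt n|\widehat\beta-\beta|\ge t$. Since $\|\widehat\kappa(\widehat\beta)\|\le\|\widehat\kappa(b_n)\|$, at least one of two events occurs. Either $\|\widehat\kappa(b_n)\|\ge ct/(2\sqrt n)$, or $\|\widehat\kappa(b)-\kappa(b)\|\ge c|b-\beta|/2$ for some grid point $b$ with $\sqrt n|b-\beta|\ge t$. Chebyshev's inequality and a union bound over these grid points yield
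\[
P(\sqrt n|\widehat\beta-\beta|\ge t)\le\frac K{t^2}+\sum_{b}\frac K{n(b-\beta)^2}\le\frac Kt .
\]
\hfill\qed

\subsection{Proof of Corollary~\ref{cor}}

A shift of the errors can be absorbed into $U$. Up to such a shift, $p$ is normal, or as in Theorem~\ref{thm:aft}(d), or
\[
p(x)\propto e^{m_1\eta x}(1+e^{\eta x})^{-m_1-m_2},\qquad m_1,m_2,\eta>0 .
\]
The last density satisfies the condition of Theorem~\ref{thm:aft}(c). Each of the three densities extends to a bounded holomorphic function on a horizontal strip around $\R$. Hence $p'$ is bounded, and $k$ is real analytic for every distribution of $U$. So Assumptions~\ref{a:pos}(2) and~\ref{a:smooth} hold, and the claim follows from Theorems~\ref{thm:set}, \ref{thm:aft} and~\ref{thm:est}. \hfill\qed

\end{document}
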